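# The Limit Law of Track-and-Stop with Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behaviour of Track-and-Stop when several answers are equally easy to certify. For any number of arms and tied answers, under a smoothness and positivity condition, the sampling proportions converge in law to the marginal of a self-similar diffusion. This gives the exact sample complexity of the algorithm, and a necessary and sufficient condition for its optimality. For two tied answers we characterise the limit density, which generalises the arcsine law. With $K$ arms the algorithm can lose a factor of order $K/\log K$. On the hardest instance of Gaussian $\epsilon$-Best Arm Identification, the factor tends to $3/2$.

## 1 Introduction

A pure exploration algorithm samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. The standard way to do this optimally is Track-and-Stop (Garivier and Kaufmann, 2016), which estimates the means, computes the allocation that is optimal for the estimate, and follows it.

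Degenne and Koolen (2019) found a difficulty when a question has several correct answers. If two answers are equally easy to certify, the target allocation can oscillate between them. They proposed a sticky variant and proved it optimal. For the original algorithm they gave an upper bound and simulations indicating that it is suboptimal. They left open the limit distribution of its sampling proportions, including the case of two arms. Such ties arise naturally: the hardest instance of $\epsilon$-Best Arm Identification ($\epsilon$-BAI) has all its answers tied.

**Our contribution.** We solve this problem at every *smooth tie*, a class defined in Section 2 that allows any number of arms and answers. We prove that the limit law exists and identify it (Theorem 1). The theorem also covers other discontinuous plug-in rules, such as $\epsilon$-greedy. We deduce the limit law and mean of the stopping time, and decide exactly when Track-and-Stop is optimal (Theorem 3). For two answers we give the limit density through an Abel integral equation (Theorem 7).

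The loss depends strongly on the problem (Theorems 5 and 6). It tends to a factor $3/2$ for $\epsilon$-BAI with many equal arms, and can reach order $K/\log K$ for *Any Half-Space*. For *Any Low Arm*, the basic example of non-convex oracle weights, there is no loss.

**Related work.** Garivier and Kaufmann (2019) prove that tracking is optimal for $\epsilon$-BAI when the oracle weights are unique. Poiani et al. (2025a,b) give finite-confidence bounds for Sticky Track-and-Stop and extend it to infinitely many answers. To our knowledge, neither the existence of a limit law at ties nor the suboptimality of the unmodified algorithm had been proved.

Kuang and Wager (2021) and Fan and Glynn (2021) obtain diffusion limits for bandit algorithms with continuous sampling probabilities. Among discontinuous rules, Kalvit and Zeevi (2021) treat UCB, whose proportions have a deterministic limit, and Zhang et al. (2020) treat batched $\epsilon$-greedy. In the arcsine laws of Lévy (1939) and Lamperti (1958), occupation times do not affect the dynamics. Under tracking they do.

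Bass and Pardoux (1987) prove uniqueness in law for diffusions with piecewise constant coefficients. Frikha and Li (2017) allow dependence on occupation times, for Hölder continuous diffusion coefficients. Our limit has both features. Our comparison of positive and sign-changing harmonic functions follows the idea of Bass and Pardoux (1987) and Cerutti et al. (1991). The information clock of Section 5 is due, for two populations, to Robbins and Siegmund (1974).

## 2 Notations

We use the setting of Degenne and Koolen (2019). There are $K$ arms from a one-parameter exponential family, with KL divergence $d(\cdot,\cdot)$. The mean vector $\mu$ lies in the interior of a known set $\mathcal M$, and arm $k$ has variance $\sigma_k^2$. The answer set $\mathcal I$ is finite, and $\neg i\neq\emptyset$ is the set of models on which answer $i$ is wrong. We write $L=\log(1/\delta)$, $\triangle_K$ for the simplex, and $\Rightarrow$ for convergence in law. The positive constants $b$ and $C$ may change from line to line.

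**Divergences.** For $w\in\mathbb R_+^K$ let
$$D(w,\mu,\neg i)=\inf_{\lambda\in\neg i}\sum_k w_k\,d(\mu_k,\lambda_k),\qquad D(\mu,\neg i)=\max_{w\in\triangle_K}D(w,\mu,\neg i),$$
$$G(w)=\max_{i\in\mathcal I} D(w,\mu,\neg i),\qquad D(\mu)=\max_{i\in\mathcal I} D(\mu,\neg i).$$
We assume $D(\mu)>0$. The optimal sample complexity is $(1+o(1))L/D(\mu)$. The *oracle answers* $i_F(\mu)$ are the answers attaining $D(\mu)$. The *oracle weights* $w^*(\mu,\neg i)$ are the weights attaining $D(\mu,\neg i)$, and $w^*(\mu)$ is their union over $i_F(\mu)$. The divergences are jointly continuous and these set-valued maps are upper hemicontinuous (Degenne and Koolen, 2019, Theorem 4).

**The algorithm.** After $n$ rounds, $N_n$ is the vector of counts, $\hat\mu_n$ is the vector of empirical means, and $\hat y_{n,k}=(\hat\mu_{n,k}-\mu_k)/\sigma_k$. Track-and-Stop picks any $w_n\in w^*(\hat\mu_n)$, or an arbitrary $w_n$ if $\hat\mu_n\notin\mathcal M$. It samples by C-tracking, which guarantees (Garivier and Kaufmann, 2016, Lemma 7)
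$$N_{n,k}\ge\sqrt{n+K^2}-2K,\qquad \Big\|N_n-\sum_{s<n}w_s\Big\|_\infty\le K(1+\sqrt n).\tag{1}$$
It stops at the first time $\tau_\delta$ at which $\Lambda_n=\max_i D(N_n,\hat\mu_n,\neg i)$ exceeds $\log(C_0n^2/\delta)$, where the constant $C_0$ ensures $\delta$-correctness. The sampling rule does not depend on $\delta$, and we let it run forever.

**Smooth ties.** We call $\mu$ a *smooth tie* if $m=|i_F(\mu)|\ge2$ and:

- each oracle answer $i$ has a unique oracle weight vector $w^i$, and its entries are positive;
- for each oracle answer, $D(\cdot,\neg i)$ is differentiable at $\mu$, and the vectors $g^i=(\sigma_k\partial_kD(\mu,\neg i))_k$ are distinct.

An oracle answer is *exposed* if it is the unique maximiser of $g^i\cdot y$ for some $y\in\mathbb R^K$.

## 3 Limit Law of the Sampling Proportions

Fix a finite non-empty family of hyperplanes through the origin of $\mathbb R^K$. The components of their complement are the *chambers* $c\in\mathcal C$. Give each chamber a vector $w^c\in\triangle_K$ with positive entries. We call a sampling rule a *plug-in rule* if it has targets $w_n\in\triangle_K$ such that, almost surely:

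1. $N_n-\sum_{s<n}w_s=o(n)$;
2. $\liminf_n\min_kw_{n,k}\ge w_{\min}$, for a constant $w_{\min}>0$;
3. $w_n\to w^c$ along every sequence of rounds on which $\hat y_n/|\hat y_n|$ stays in a compact subset of $c$.

At a smooth tie, Track-and-Stop is a plug-in rule. Take the hyperplanes $(g^i-g^j)\cdot y=0$, and set $w^c=w^i$ for the answer maximising $g^i\cdot y$ on $c$. Then (1) gives the first condition and $\hat\mu_n\to\mu$. The other two follow from upper hemicontinuity and the expansion
$$D(\hat\mu_n,\neg i)=D(\mu)+g^i\cdot\hat y_n+o(|\hat y_n|),\qquad i\in i_F(\mu).$$
Another plug-in rule is $\epsilon$-greedy with a fixed exploration rate, on a bandit with several best arms.

A *tracking diffusion* is a continuous process $(S_t,A_t)_{t\ge0}$ in $\mathbb R^K\times\mathbb R^{\mathcal C}$, started at $0$, such that $S$ is a martingale and
$$\langle S_k,S_l\rangle_t=\mathbb 1\{k=l\}\,W_{t,k},\qquad dA^c_t=\mathbb 1\{Y_t\in c\}\,dt,\qquad \sum_cA^c_t=t,\tag{2}$$
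where $W_t=\sum_cA_t^cw^c$ and $Y_{t,k}=S_{t,k}/W_{t,k}$. Here $W$ plays the role of the counts and $Y$ that of the estimation errors.

**Theorem 1.** *The tracking diffusion exists and is unique in law. In particular it is self-similar: $(r^{-1/2}S_{rt},r^{-1}A_{rt})_t$ has the same law for all $r>0$. Every plug-in rule satisfies*
$$\Big(\tfrac1nN_{\lfloor nt\rfloor,k},\ \tfrac1{\sqrt n}N_{\lfloor nt\rfloor,k}\,\hat y_{\lfloor nt\rfloor,k}\Big)_{t\ge0,\;k\in[K]}\ \Rightarrow\ (W,S).$$
*The limit $W_1$ of $N_n/n$ has support $\operatorname{conv}\{w^c:c\in\mathcal C\}$.*

The proof is in Appendix B. The main difficulty is uniqueness. The covariance of $Y$ jumps across the hyperplanes and depends on $A$, which carries no noise of its own. A change of measure removes the drift of $Y$ and leaves the following problem.

**Proposition 2.** *Let $\Sigma_c$, $c\in\mathcal C$, be Lipschitz maps from $\mathbb R^{\mathcal C}$ to symmetric matrices with eigenvalues in $[\kappa,1/\kappa]$, where $\kappa>0$. From every starting point there is exactly one law of a continuous process $Z=(Y,A)$ such that $Y$ is a martingale and*
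$$dA^c=\mathbb 1\{Y\in c\}\,dt,\qquad\sum_cdA^c=dt,\qquad d\langle Y\rangle=\sum_c\Sigma_c(A)\,dA^c.\tag{3}$$

This proposition, proved in Appendix A, determines the tracking diffusion from any positive time onwards. We handle the singular start at $t=0$ by ergodicity in logarithmic time.

## 4 Sample Complexity of Track-and-Stop

### 4.1 The Exact Constant

**Theorem 3.** *At a smooth tie, as $\delta\to0$,*
$$\frac{\tau_\delta}{\log(1/\delta)}\Rightarrow\frac1{G(W_1)},\qquad\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\to\mathbb E\Big[\frac1{G(W_1)}\Big].$$
*The ratio to the optimum, $\operatorname{price}(\mu)=D(\mu)\,\mathbb E[1/G(W_1)]$, lies in $[1,m]$. It equals $1$ if and only if all exposed answers have the same oracle weights.*

We pass from proportions to stopping times by a lemma that does not require a smooth tie.

**Lemma 4.** *If $G(N_n/n)\Rightarrow\Gamma$ with $\Gamma>0$, then $\tau_\delta/L\Rightarrow1/\Gamma$ and the means converge.*

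*Proof.* Continuity and $\hat\mu_n\to\mu$ give $\Lambda_n=G(N_n)+o(n)$ almost surely. Since $G(N_n)$ is non-decreasing, $\max_{n\le tL}\Lambda_n=G(N_{\lfloor tL\rfloor})+o(L)$. The threshold is $L+o(L)$ on this range. Hence $\mathbb P(\tau_\delta\le tL)\to\mathbb P(t\Gamma\ge1)$ for all but countably many $t$.

It remains to prove uniform integrability. Take a neighbourhood of $\mu$ on which every $D(w,\cdot,\neg i)$, $w\in\triangle_K$, varies by at most $\varepsilon$. By (1) and Chernoff's bound, $\hat\mu_s$ stays in it for all $s\in[n/2,n]$, except with probability $O(e^{-b\sqrt n})$. On that event, some answer $i$ has $D(w_s,\mu,\neg i)\ge D(\mu)-2\varepsilon$ in at least $n/(2|\mathcal I|)-1$ rounds. Superadditivity in $w$, continuity and (1) then give $\Lambda_n\ge bn$, for small $\varepsilon$ and large $n$. So $\mathbb P(\tau_\delta>n)=O(e^{-b\sqrt n})$ for $n\ge CL$. ∎

*Proof of Theorem 3.* The limits follow from Theorem 1 and Lemma 4. The vector $W_1$ is a convex combination of the $m$ vectors $w^i$, so $G(W_1)\ge D(\mu)/m$. On the simplex $G\le D(\mu)$, with equality exactly on the finite set $\{w^i\}$. The support of $W_1$ is the convex hull of the weights of the exposed answers. It lies in that finite set if and only if it is a single point. ∎

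The loss persists near the tie. If $\mu_\delta=\mu+O(L^{-1/2})$, the laws of the first $CL$ rounds under $\mu_\delta$ and $\mu$ are mutually contiguous. Therefore $\operatorname{price}(\mu)>1$ implies $\liminf D(\mu_\delta)\mathbb E_{\mu_\delta}[\tau_\delta]/L>1$.

### 4.2 Consequences for Three Problems

In $\epsilon$-BAI the learner must name an arm within $\epsilon>0$ of the best. In *Any Half-Space* it is given vectors $u_i$, and must name an index $i$ together with the sign of $u_i\cdot\mu$.

**Theorem 5.** *Let the arms be Gaussian with variance $1$.*

1. *In $\epsilon$-BAI with $K\ge3$, every model with at least two best arms is a smooth tie with $\operatorname{price}(\mu)>1$.*
2. *In $\epsilon$-BAI with $K$ equal means, $\operatorname{price}(\mu)\to3/2$ as $K\to\infty$.*
3. *In Any Half-Space with $u_i=\frac12e_i+\frac1{2K}\mathbf 1$ for $i\in[K]$, the model $\mu=\mathbf 1$ is a smooth tie with $\operatorname{price}(\mu)\ge bK/\log K$, for a universal $b>0$.*

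The proof is in Appendix D. Uniform sampling loses at most a factor $K$, because $G(\mathbf 1/K)\ge D(\mu)/K$. So the worst-case loss of Track-and-Stop is within a logarithm of that of uniform sampling.

The positivity of the weights in Theorem 3 cannot be dropped. In *Any Low Arm* the learner must name an arm with mean below a threshold, or report that there is none. At a tie, the oracle weights are distinct vertices of the simplex.

**Theorem 6.** *Track-and-Stop is asymptotically optimal on every instance of Any Low Arm.*

The proof is in Appendix B. On the diffusion scale, an arm that is not being tracked has a frozen estimate. This makes the algorithm stick to one answer without any modification.

## 5 The Arcsine Law Under Tracking

Suppose there is one hyperplane $g\cdot y=0$, with weights $w^1$ on its positive side and $w^2$ on its negative side. This covers smooth ties of two answers, with $g=g^1-g^2$ and any number of arms. Then $W_1=\Theta w^1+(1-\Theta)w^2$, where $\Theta=A^1_1$ is the fraction of time given to answer 1.

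An allocation $w$ carries information $I(w)=(\sum_kg_k^2/w_k)^{-1}$ about which answer is easier. For $x\in[0,1]$ let
$$\iota(x)=I\big(xw^1+(1-x)w^2\big),\qquad v_1(x)=\frac x{\iota(x)},\qquad v_2(x)=\frac{1-x}{\iota(x)}.$$
Since $I$ is homogeneous of degree one with positive derivatives along $w^1$ and $w^2$, we have $v_1'>0>v_2'$. Define
$$\varphi_1(z,x)=\mathbb 1\{z<x\}\Big(\frac{v_2(z)}{v_2(x)}-1\Big)^{-1/2},\qquad\varphi_2(z,x)=\mathbb 1\{z>x\}\Big(\frac{v_1(z)}{v_1(x)}-1\Big)^{-1/2}.$$

**Theorem 7.** *There is exactly one probability measure $Q$ on $[0,1]$ such that*
$$\int\varphi_1(z,x)\,Q(dz)=\int\varphi_2(z,x)\,Q(dz)=:H(x)\quad\text{for almost every }x.\tag{4}$$
*The variable $\Theta$ has density*
$$\frac{H(x)}{2\pi x(1-x)},$$
*and $\mathbb P(g\cdot Y_1>0\mid\Theta)=\Theta$.*

If $\iota$ is constant, the uniform law solves (4) with $H=2\sqrt{x(1-x)}$, and we recover the arcsine law. If $\iota$ is affine, a change of variable gives Lamperti's density $\sqrt{\iota(0)\iota(1)}\big/\big(\pi\iota(x)\sqrt{x(1-x)}\big)$. Any departure from these laws is due to the curvature of the information. The next result confirms what Degenne and Koolen (2019) observed in simulation.

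**Corollary 8.** *Consider Any Half-Space with two unit-variance Gaussian arms of equal non-zero mean, $u_1=(a,1-a)$ and $u_2=(1-a,a)$. If $a\in(0,1)$ and $a\ne1/2$, then $\Theta$ does not have the arcsine law.*

Both proofs are in Appendix C.

## 6 Conclusion

We found the limit law of Track-and-Stop at smooth ties, and from it the exact sample complexity. Three questions remain open.

- When some oracle weights vanish, the algorithm may stick by itself, as in Theorem 6. We do not have a general criterion for this.
- We have no closed form for the solution of (4) when $\iota$ is not affine.
- The largest price with $m$ tied answers lies between $bm/\log m$ and $m$. Its exact order is unknown.

## A Proof of Proposition 2

We call a law satisfying (3) a *solution*. Let $E$ be the intersection of the hyperplanes. Its codimension is the *rank*. We use two published results about the case of constant matrices $\Sigma_c$.

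- **Uniqueness** (Bass and Pardoux, 1987). A uniformly elliptic martingale problem with coefficients constant on each of finitely many polyhedra is well posed.
- **Harnack's inequality** (Krylov and Safonov, 1980). Let $h\ge0$ be locally bounded and harmonic for such a diffusion in a connected open set. On each compact subset, $\sup h\le C\inf h$. The constant depends only on $\kappa$ and the two sets, and is invariant under dilations.

We also use the standard conditioning, localisation and dynamic programming arguments for martingale problems (Stroock and Varadhan, 1979, Chapter 6 and Section 12.2).

### A.1 Preliminaries

**Compactness.** Take solutions with the same $\kappa$, converging starting points and uniformly converging coefficients. They are tight. In any limit, $Y$ is a martingale, the last two identities of (3) hold, and $A^c$ increases only when $Y\in\bar c$. By the occupation density formula, $Y$ spends no time on a hyperplane, so the limit is a solution. The same argument applied to Euler schemes proves existence.

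**Tubes.** Let $\psi$ be a Lipschitz path with $\psi_0=Y_0$, and let $f_t=\varepsilon^2-|Y_t-\psi_t|^2$. While $f>0$, the drift of $f^2$ is at least $4\kappa(\varepsilon^2-f)-Cf\ge-C'f^2$. So $e^{C't}f_t^2$ is a submartingale until $f$ vanishes. Hence $Y$ stays within $\varepsilon$ of $\psi$ up to time $T$ with probability at least $e^{-C'T}$.

**Rank one.** Let $e$ be the unit normal. Change time so that $B=e\cdot(Y-Y_0)$ is a Brownian motion. The current chamber $c$ is determined by $B$, and in the new time $s$,
$$dA^c=\frac{ds}{e^\top\Sigma_c(A)e},\qquad dY=\theta_c(A)\,dB+\Big(\frac{\Sigma_c(A)}{e^\top\Sigma_c(A)e}-\theta_c\theta_c^\top(A)\Big)^{1/2}dB'.\tag{5}$$
Here $\theta_c=\Sigma_ce/(e^\top\Sigma_ce)$, and $B'$ is a Brownian motion independent of $B$. Given $B$, the first equation is an ordinary differential equation, Lipschitz in $A$. It determines $A$, and the second then determines $Y$. This proves Proposition 2 in rank one.

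### A.2 A Common Component for All Solutions

**Lemma 9.** *Let $O\subseteq\mathbb R^K$ be open and connected, with $O\cap c$ non-empty and connected for every $c$. There are $T>0$, a closed ball in $O$ and a box in $\mathbb R^{\mathcal C}$, depending only on $O$ and the hyperplanes, with the following property.*

*Let $\nu$ be the uniform law on the product of the ball and the box. Let $\sigma$ be the minimum of the exit time of $Y$ from $O$ and an independent uniform time in $[0,T]$. For each compact $O_0\subset O$ there is $p\in(0,1)$ such that every solution started in $O_0\times[-1,1]^{\mathcal C}$ satisfies $\operatorname{Law}(Z_\sigma)\ge p\nu$. The constant $p$ depends on the coefficients only through $\kappa$ and a bound on their Lipschitz constant.*

*Proof.* Removing subspaces of codimension two does not disconnect $O$. So there is a sequence $c_1,\dots,c_J$, containing all chambers, in which $c_\ell$ and $c_{\ell+1}$ are the two sides of a ball $\mathcal B_\ell\subset O$ that is centred on one hyperplane and meets no other. By the tube estimate we may first bring $Y$ into a fixed compact subset of $O\cap c_1$ in time 1. We then alternate two steps.

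*Waiting in $c_\ell$.* Draw an independent uniform target in $[3\ell,3\ell+1]$, and wait until $A^{c_\ell}$ reaches it. In our construction this takes a time in $[1,3J+2]$. While $Y$ stays in $c_\ell$, the process $A$ is deterministic and $Y$ is Gaussian.

On the event that $Y$ stays in $O\cap c_\ell$, its final density is bounded below on compact subsets. To see this, follow a tube until time $\varepsilon^2$ before the end, arriving within $\varepsilon$ of the desired point. The last Gaussian step has density at least $b\varepsilon^{-K}$ there. The paths that leave $O\cap c_\ell$ during this step contribute $o(1)$ as $\varepsilon\to0$.

*Crossing to $c_{\ell+1}$.* Let $y_\ell$ be the centre of $\mathcal B_\ell$, and let $e$ be the unit normal pointing into $c_{\ell+1}$. The *launch ball* has centre $y_\ell-\eta e$ and radius $\eta/2$. From a state $(y,a)$ with $y$ in this ball, run (5) until $s=\eta^2$.

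Consider the event that $B_{\eta^2}\ge3\eta$ and both integrals $\int\mathbb 1\{Y\in c\}\,dB$ stay below $C\eta$ in absolute value. It depends only on $y$ and $B$, and its probability is bounded below for large $C$. On it, integration by parts gives $\int\theta_c(A)\,dB=O(\eta)$ uniformly in $a$. Given $B$, the integral against $B'$ is $O(\eta)$ with probability at least $1/2$.

For small $\eta$, the path then stays well inside $\mathcal B_\ell$ and ends in $c_{\ell+1}$, at distance at least $\eta$ from the hyperplane. The final value of $A$ is $\Phi_{y,B}(a)$, for a 2-Lipschitz map $\Phi_{y,B}$. This map changes only the coordinates $c_\ell$ and $c_{\ell+1}$, and raises each by at most $1/2$.

*Induction.* We claim that after the $\ell$-th wait, on the event that $Y$ has stayed in $O$, the law of $Z$ dominates a constant multiple of the product of:

- Lebesgue measure on the launch ball for $Y$ (on a fixed ball in $O\cap c_J$ if $\ell=J$);
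- Lebesgue measure on $[3\ell,3\ell+1]$ for $A^{c_\ell}$;
- Lebesgue measure on $[3j+\frac12,3j+1]$ for each other visited chamber, where $j$ is its last visit;
- a point mass for each unvisited chamber.

The case $\ell=1$ is the waiting step. To pass to $\ell+1$, fix $y$, $B$ and all coordinates of $a$ except $a^{c_\ell}$. The crossing acts on that coordinate by a 2-Lipschitz map whose image contains $[3\ell+\frac12,3\ell+1]$. So the image of Lebesgue measure dominates half of Lebesgue measure on that interval. The next wait redraws $Y$ and $A^{c_{\ell+1}}$, which proves the claim.

Integrating over the last target is integrating over time. So the expected occupation measure of $Z$, up to time $T=J(3J+3)+1$ and before leaving $O$, dominates a multiple of $\nu$. Dividing by $T$ gives the lemma. ∎

### A.3 Growth of Harmonic Functions

In this subsection the rank is at least two and the coefficients are constant, equal to $\Sigma^0$. Write $z=(x,\xi)$, where $x$ is the projection of $y$ on $E^\perp$ and $\xi=(y-x,a)$. Put $\|\xi\|=\max(|y-x|,|a|_\infty^{1/2})$ and
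$$\omega_U(r)=\sup\big\{|U(x,\xi)-U(x',\xi')|:\ |x|,\,|x'|,\,\|\xi-\xi'\|\le r\big\}.$$

By Bass–Pardoux uniqueness, the projection $X$ of $Y$ is a scale-invariant strong Markov process, and the law of $Z$ commutes with translations of $\xi$. Let $h_R(x)$ be the probability that $|X|$ reaches $R$ before $0$, starting from $x$. Define
$$q(R)=\inf_{|x|=1}h_R(x),\qquad\alpha=\inf_{R>1}\frac{\log(1/q(R))}{\log R}.$$
By the tube estimate $\alpha$ is finite, and by definition $q(R)\le R^{-\alpha}$.

Apply Lemma 9 with Lipschitz bound 1, $O=\{1/2<|x|<2\}$, and $O_0$ a compact neighbourhood of the unit sphere of $E^\perp$. Rescaling by $(y,a)\mapsto(\rho y,\rho^2a)$ gives a time $\sigma_\rho$ and a law $\nu_\rho$, with the same $p$ for all $\rho$. For $|x|=\rho$, let $\Pi_x$ be the law of $X_{\sigma_\rho}$ minus $p$ times the $x$-marginal of $\nu_\rho$. It is a positive measure of mass $1-p$, carried by $\{\rho/2\le|x'|\le2\rho\}$.

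A locally bounded Borel function $F\ge0$ on $E^\perp$ is *subharmonic* if $F(x)\le\mathbb E_xF(X_\sigma)$ for the exit times $\sigma$ of all centred balls and annuli. It *leaks at radius $\rho$* if $F(x)\le\int F\,d\Pi_x$ whenever $|x|=\rho$. A function $U$ of $z$ is *harmonic* if $U(z)=\mathbb E_zU(Z_\sigma)$ for the exit times of $X$ from all centred balls, and hence for all earlier stopping times.

**Lemma 10.** *There is $\gamma>0$ such that $\alpha+\gamma\le1$ and the following hold for $0<\beta<\alpha+\gamma$.*

*(a) Let $F$ be subharmonic, continuous at $0$ with $F(0)=0$, and $O(|x|^\beta)$ at infinity. Suppose that, for infinitely many $n$, it leaks at half or more of the radii $1,2,4,\dots,2^{n-1}$. Then $F=0$.*

*(b) Every continuous harmonic $U$ with $\omega_U(R)=O(R^\beta)$ at infinity is constant.*

*Proof.* (a) Take such an $n$, and put $R=2^n$ and $h=h_R$. Let $M_k$ be the supremum of $F/h$ on $\{0<|x|\le2^k\}$. Stopping in annuli whose inner radius tends to zero shows that $M_k$ equals the supremum on $|x|=2^k$. In particular $M_n=O(R^\beta)$.

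If $F$ leaks at $\rho=2^k$, then for $|x|=\rho$,
$$F(x)\le M_{k+1}\Big(h(x)-p\int h\,d\nu_\rho\Big)\le4^{-\gamma}M_{k+1}h(x).$$
The last step is Harnack's inequality in the connected annulus, and it defines $\gamma$. So $M_k\le4^{-\gamma}M_{k+1}$ at these radii, and $M_k\le M_{k+1}$ at the others. Harnack's inequality also gives $h(x)\le C_xq(R)$ for fixed $x$. Hence $F(x)\le C_xR^{\beta-\alpha-\gamma}$, which tends to zero.

(b) Suppose first that $U$ depends only on $x$, and that $U(0)=0$. For $|x|=\rho$,
$$U(x)=\int U\,d\Pi_x+p\int U\,d\nu_\rho.$$
So $U_+$ leaks at $\rho$ if the last integral is non-positive, and $U_-$ leaks otherwise. By (a), one of $U_+$ and $U_-$ vanishes. Harnack's inequality and $U(0)=0$ then give $U=0$. Since linear functions are harmonic, this also proves $\alpha+\gamma\le1$. In particular $\beta<1$.

For general $U$, fix a translation $\xi_0$. Let $V(x,\xi)=U(x,\xi+\xi_0)-U(x,\xi)$ and $F(x)=\sup_\xi|V(x,\xi)|$. Then $V$ is harmonic, and $F$ is subharmonic and $O(|x|^\beta)$. The total variation distance between $\nu_\rho$ and its translate by $\xi_0$ is $O(1/\rho)$. Hence, for $|x|=\rho\ge1$,
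$$F(x)\le\int F\,d\Pi_x+C\rho^{\beta-1}.\tag{6}$$
For large $C'$, the function $(F-C')_+$ therefore leaks at all radii $\rho\ge1$ and vanishes near $0$. By (a), $V$ is bounded.

Now apply (6) to $V$ in place of $U$. The resulting function $F_2$ is bounded and subharmonic. Letting $\rho\to\infty$ gives $\sup F_2\le(1-p)\sup F_2$, so $F_2=0$. It follows that $U(x,\xi+n\xi_0)=U(x,\xi)+nV(x,\xi)$ for all $n$. Since $\beta<1$, this forces $V=0$. So $U$ depends only on $x$, and the first case applies. ∎

### A.4 Regularity and Uniqueness

**Lemma 11.** *Let $0<\beta<\alpha+\gamma$. There is $\varepsilon>0$ such that the following holds for all Lipschitz coefficients uniformly within $\varepsilon$ of $\Sigma^0$. Let $u$ be bounded and Borel. Suppose that from each $z$ some solution satisfies*
$$|u(z)-\mathbb E\,u(Z_\sigma)|\le C\,\mathbb E\sigma\tag{7}$$
*for all integrable, possibly randomised, stopping times $\sigma$. Then $\omega_u(r)=O(r^\beta)$ as $r\to0$.*

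*Proof.* We use a blow-up argument. If the lemma fails, there are counterexamples $u_j$ with $\varepsilon=1/j$. For each $j$ there are arbitrarily small $r_j$ at which $r^{-\beta}\omega_{u_j}(r)$ exceeds $1$ and is at least half its supremum over $r\ge r_j$. Rescale by $r_j$, translate $\xi$, subtract a constant and divide by $\omega_{u_j}(r_j)$. This gives functions $U_j$ with
$$U_j(0)=0,\qquad\omega_{U_j}(R)\le2R^\beta\quad(R\ge1),$$
each of which oscillates by at least $1/2$ on $\{|x|,\|\xi\|\le1\}$. Taking $r_j$ small enough makes the rescaled Lipschitz constants, and the rescaled constants in (7), tend to zero.

Let $F(x)$ be the largest possible value of $\limsup|U_j(z_j)-U_j(z_j')|$, over subsequences and points such that $z_j-z_j'\to0$ and the $x$-component of $z_j$ tends to $x$. This function is upper semicontinuous and at most $2(1+|x|)^\beta$. We show that it vanishes.

Take such points, and translate so that $z_j$ has $\xi=0$. The solutions in (7) from $z_j$ and $z_j'$ both converge to the unique solution for $\Sigma^0$. Let $\sigma$ be the exit time of $X$ from a centred ball or annulus, or the time $\sigma_{|x|}$. These times are almost surely continuous functionals of the limit path and have uniformly bounded moments. So the two laws of $Z_\sigma$ have a common limit and bounded second moments.

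Couple these laws so that they converge almost surely to the same point. Then (7) and Fatou's lemma, with uniform integrability from the growth bound, show that $F$ is subharmonic. For $\sigma=\sigma_{|x|}$ and large $j$, both laws contain $p\nu_{|x|}$ by Lemma 9. This part cancels in the difference. Coupling the remainders shows that $F$ leaks at every radius.

It follows that $\sup_{|x|\le\rho}F\le(1-p)\sup_{|x|\le2\rho}F$ for all $\rho>0$. So $F$ is continuous at $0$ with $F(0)=0$, and Lemma 10(a) gives $F=0$.

The $U_j$ are therefore asymptotically equicontinuous. A subsequence converges locally uniformly to a continuous, non-constant $U$. By (7), $U$ is harmonic for $\Sigma^0$, and $\omega_U(R)\le2R^\beta$ for $R\ge1$. This contradicts Lemma 10(b). ∎

*Proof of Proposition 2.* We use induction on the rank, which we may assume is at least two. By localisation in $a$, it suffices to treat coefficients within an arbitrarily small $\varepsilon$ of a constant $\Sigma^0$.

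Near a point outside $E$, the process sees only hyperplanes forming a family of smaller rank, and the occupation times of the other chambers are frozen. By induction and localisation, all solutions from $z$ agree up to the hitting time $\zeta$ of $\{x=0\}$.

Fix $\lambda>0$ and a continuous compactly supported function $f$. Let $\bar u(z)$ and $\underline u(z)$ be the maximum and minimum of $\mathbb E\int_0^\infty e^{-\lambda t}f(Z_t)\,dt$ over solutions from $z$. By compactness both are attained, and $\Delta=\bar u-\underline u$ is upper semicontinuous. It vanishes at infinity because the coefficients are bounded. For either function $u$, an optimal solution satisfies the dynamic programming identity
$$u(z)=\mathbb E\Big[\int_0^\sigma e^{-\lambda t}f(Z_t)\,dt+e^{-\lambda\sigma}u(Z_\sigma)\Big].$$
This gives (7), and also $\Delta(z)=\mathbb E_z[e^{-\lambda\zeta}\Delta(Z_\zeta)]$.

Suppose that $\Delta$ has a maximum $M>0$, attained at $z_0$. Then for all $z$,
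$$M-\Delta(z)\ge M\big(1-\mathbb E_ze^{-\lambda\zeta}\big).\tag{8}$$
In particular $z_0$ has $x=0$.

Choose $\alpha<\beta_1<\beta_2<\alpha+\gamma$, and $R>1$ with $q(R)>R^{-\beta_1}$. For small $\varepsilon$, every solution started at any radius $|x|=r>0$ reaches radius $Rr$ before $\zeta$ with probability at least $R^{-\beta_1}$. Otherwise, rescaling to $r=1$ and letting $\varepsilon\to0$ would contradict the choice of $R$. Here we use that exceeding $R$ before hitting $0$ is an open event, whose limiting probability is at least $q(R)$.

Start from $z=z_0+(x,0)$ with $|x|=R^{-n}$. The process reaches radius 1 before $\zeta$ with probability at least $|x|^{\beta_1}$. By the tube estimate, it then survives one more unit of time with probability bounded below. So (8) gives $\Delta(z_0)-\Delta(z)\ge b|x|^{\beta_1}$. But Lemma 11, applied to $\bar u$ and $\underline u$, bounds the same difference by $C|x|^{\beta_2}$. This is a contradiction for large $n$.

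Hence $\Delta=0$ for all $f$ and $\lambda$. The one-dimensional marginals are unique from every starting point, which implies uniqueness in law. ∎

## B Convergence Proofs

### B.1 Proof of Theorem 1

**Uniqueness after time 1.** Fix $(S_1,A_1)$. By Itô's formula, $dY_k=(dS_k-Y_k\,dW_k)/W_k$. Without the drift term this is (3), with
$$\Sigma_c(a)=\operatorname{diag}_k\Big(w_k^c\Big/\big(\textstyle\sum_{c'}a^{c'}w^{c'}_k\big)^2\Big).$$
On a bounded time interval the denominators are bounded above and below, so after truncation Proposition 2 applies.

Under the driftless solution, Itô's formula shows that
$$\ell_t=\prod_kW_{t,k}^{1/2}\exp\big(-W_{t,k}Y_{t,k}^2/2\big)$$
is a martingale, bounded on that interval. Weighting by $\ell_t/\ell_1$ restores exactly the drift. Conversely, Girsanov's theorem up to the exit times of large balls turns any solution of (2) on $[1,\infty)$ into the driftless one. So (2) has a unique law from each state at time 1. By scaling, $\Xi_s=(e^{-s/2}S_{e^s},e^{-s}A_{e^s})$ is a time-homogeneous Markov process. Write $P_s$ for its kernel.

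**Uniqueness from time 0.** Let $V$ be the squared norm of the first component of $\Xi$. Since $|S_t|^2-t$ is a martingale, $P_sV\le e^{-s}V+1$.

Apply Lemma 9 with $O=\mathbb R^K$, and fix $t_*$ in the interior of the range of $\sum_ca^c$ on its box. Since $\sum_cA_t^c=t$, we can disintegrate the bound over time. For almost every $t$ near $t_*$, the driftless law of $Z_t$ dominates a fixed multiple of $\nu$ conditioned on $\sum_ca^c=t$. By weak continuity this holds at $t_*$.

The ratio $\ell_{t_*}/\ell_1$ is bounded below on the support of $\nu$. So on each sublevel set of $V$, the laws $P_{\log t_*}(z,\cdot)$ dominate a common non-zero measure. With the drift bound, this is the hypothesis of Harris' theorem (Hairer and Mattingly, 2011). It gives a unique invariant law $\pi$ and a constant $\varrho<1$ such that
$$\|P_{n\log t_*}(z,\cdot)-\pi\|_{\rm TV}\le C(1+V(z))\varrho^n.$$
A tracking diffusion has $\mathbb EV(\Xi_s)=1$ for all $s\in\mathbb R$. Starting from $s-n\log t_*$ and letting $n\to\infty$ shows that $\Xi_s$ has law $\pi$. This determines the law of the process.

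**Convergence and existence.** Let $(W^n,S^n)$ be the rescaled process in the theorem. It is tight with continuous limits, by Donsker's theorem for each arm and because the counts are Lipschitz up to rounding. Both $S^n$ and $S_k^nS_l^n-\mathbb 1\{k=l\}W_k^n$ are martingales, and $S^n_t$ has bounded fourth moments. So in any limit $(W,S)$, the process $S$ is a martingale with bracket $\operatorname{diag}(W)$.

The first two plug-in conditions give $dW_k\ge w_{\min}\,dt$. So $Y$ is non-degenerate and spends no time on the hyperplanes. For continuous $\psi$ with compact support in $c$, the first and third conditions pass to the limit and give $\psi(Y_t)(dW_t-w^c\,dt)=0$ on $(0,\infty)$. Thus every limit is a tracking diffusion, and convergence follows from uniqueness. Existence follows too, since C-tracking the weights of the current chamber is a plug-in rule.

**Support.** Fix $x$ in the simplex over $\mathcal C$ and a large $T$. Take a path on $[1,T]$ that spends time $x_cT+O(1)$ well inside each chamber $c$. By the tube estimate and the equivalence of the two laws above, $Y$ follows it with positive probability. On that event $A_T/T=x+O(1/T)$. Self-similarity completes the proof. ∎

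### B.2 Proof of Theorem 6

If $i_F(\mu)$ is a singleton, optimality is Theorem 7 of Degenne and Koolen (2019). Otherwise let $\mathcal J$ be the set of lowest arms, which lie below the threshold. Almost surely, for large $n$, the target is $e_k$ for an arm $k\in\mathcal J$ of smallest empirical mean.

As in B.1, the rescaled process is tight. Every limit has $S$ a martingale with bracket $\operatorname{diag}(W)$, and $\sum_{k\in\mathcal J}W_{t,k}=t$. Fix distinct $k,l\in\mathcal J$, and suppose that $t_0=\inf\{t:W_{t,k}W_{t,l}>0\}$ is finite.

After $t_0$, arm $k$ is not tracked while $Y_k>Y_l$, so $\mathbb 1\{Y_k>Y_l\}\,dW_k=0$. The occupation density formula gives $\mathbb 1\{Y_k=Y_l\}\,dW_k=0$, since $d\langle Y_k-Y_l\rangle\ge dW_k/W_k^2$. Hence $\mathbb 1\{Y_k\ge Y_l\}\,dY_k=0$, and symmetrically for $l$. By Tanaka's formula, $\max(Y_k,Y_l)$ is non-decreasing on $(t_0,\infty)$. A discrete monotonicity of this kind for the greedy algorithm appears in Hedden and Raghavan (2026).

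One of $W_k$ and $W_l$ vanishes at $t_0$. The law of the iterated logarithm then gives $\limsup_{t\downarrow t_0}\max(Y_{t,k},Y_{t,l})=+\infty$, which contradicts monotonicity. So in every limit, $W_1=e_k$ for some $k\in\mathcal J$. Therefore $G(N_n/n)\Rightarrow D(\mu)$, and Lemma 4 applies. ∎

## C Proofs for Two Answers

### C.1 Proof of Theorem 7

**The information clock.** By Theorem 1 we may compute the limit with any plug-in rule. Take standard Gaussian arms and pull each once. Then track $w^1$ or $w^2$ according to the sign of $M_n=I(N_n)\,g\cdot\hat\mu_n$.

For a deterministic sequence of arms, $\operatorname{Cov}(g\cdot\hat\mu_s,g\cdot\hat\mu_n)=1/I(N_n)$ for $s\le n$. So $M$ has independent centred Gaussian increments, whose variances are the increments of $I(N_n)$. Whether our rule produces a given sequence of arms is determined by the earlier values of $M$. The same increment laws therefore hold conditionally, in the filtration of $M$.

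Passing to the limit, $I(W_t)\,g\cdot Y_t$ is a continuous martingale in its own filtration, with bracket $s=I(W_t)$. We write it as $B_s$ for a Brownian motion $B$.

**Counting crossings.** Let $x=A^1_t/t$. It lies in $(0,1)$ because $B$ takes both signs immediately. We have $A^1=s\,v_1(x)$ and $A^2=s\,v_2(x)$. During a positive excursion of $B$, $A^2$ is constant. So if the excursion starts at clock time $s$ with $x=z$, it carries $x$ past $x'>z$ exactly when its length exceeds $s\,(v_2(z)/v_2(x')-1)$.

Let $\mathcal L$ be the local time of $B$ at zero, normalised by $\mathbb E\mathcal L_s=\sqrt{2s/\pi}$. The Itô measure of positive excursions longer than $r$ is $(2\pi r)^{-1/2}$. Define a probability measure $Q$ by
$$\int\psi\,dQ=\mathbb E\int_1^e\psi(x)\sqrt{2\pi/s}\;d\mathcal L_s,$$
and let $H_i(x)=\int\varphi_i(z,x)\,Q(dz)$.

For bounded $\psi\ge0$, we compute the expectation of $\int\psi(x)\,dx$ along the positive excursions in two ways.

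- Over excursions starting at $s\in[1,e^n]$, the compensation formula and self-similarity give $\frac n{2\pi}\int_0^1\psi H_1$.
- Over $t\in[1,e^n]$, the identity $dx=(1-x)\,dt/t$ and self-similarity give $n\,\mathbb E[\psi(\Theta)(1-\Theta);\,g\cdot Y_1>0]$.

The two differ by $O(1)$, because $s/t$ is bounded above and below and one excursion contributes at most $\sup\psi$. Letting $n\to\infty$, and arguing likewise for negative excursions, we obtain
$$\mathbb E[\psi(\Theta)(1-\Theta);\,g\cdot Y_1>0]=\frac1{2\pi}\int\psi H_1,\qquad\mathbb E[\psi(\Theta)\,\Theta;\,g\cdot Y_1<0]=\frac1{2\pi}\int\psi H_2.$$
The signed integral $\int\psi(x)\,dx$ along the whole path is bounded, so $H_1=H_2$ almost everywhere. This is (4). On the two events, $\Theta$ has densities $H/(2\pi(1-x))$ and $H/(2\pi x)$. Their sum and ratio give the two formulas of the theorem.

**Uniqueness of $Q$.** Let $\Gamma$ be the distribution function of a finite signed measure of total mass zero on $[0,1]$. Put $\mathcal A\Gamma(x)=\int(\varphi_1-\varphi_2)(z,x)\,d\Gamma(z)$. Each kernel increases as $z$ approaches $x$. So Fubini's theorem gives, for almost every $x$,
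$$\mathcal A\Gamma(x)=\big(\varphi_1(0,x)+\varphi_2(1,x)\big)\Gamma(x)+\int_0^1\big(\Gamma(x)-\Gamma(z)\big)j(z,x)\,dz,\tag{9}$$
with $j\ge0$. The coefficient of $\Gamma(x)$ in the first term is at least some $b>0$.

Also $\int_0^1\mathcal A\Gamma=\int\phi\,d\Gamma$, where
$$\phi(z)=\int_0^1(\varphi_1-\varphi_2)(z,x)\,dx=\frac12\sum_{i=1}^2\int_0^\infty\Big[v_i^{-1}\Big(\frac{v_i(z)}{1+r}\Big)-z\Big]\frac{dr}{r^{3/2}}.$$
The bracket has $z$-derivative $O(\min(r,1))$, so $\phi$ is Lipschitz. Hence $\big|\int\mathcal A\Gamma\big|\le C\int|\Gamma|$.

Now let $\Gamma$ come from the difference of two solutions of (4), so that $\mathcal A\Gamma=0$. Suppose that $M=\operatorname{ess\,sup}\Gamma>0$. For $0<a<M$ put $\Gamma_a=(\Gamma-a)_+$. By (9), $\mathcal A\Gamma_a\le-ab\,\mathbb 1\{\Gamma>a\}$ almost everywhere. Integrating gives
$$ab\,|\{\Gamma>a\}|\le C(M-a)\,|\{\Gamma>a\}|,$$
which fails for $a$ close to $M$. So $\Gamma\le0$, and by symmetry $\Gamma=0$. ∎

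### C.2 Proof of Corollary 8

Here $w^i=u_i$ and $g\propto(1,-1)$, by the formulas in D.1. So $\iota(x)\propto1-\theta^2(2x-1)^2$ with $\theta=1-2a$. By uniqueness, $Q$ is symmetric about $1/2$, so $Q((\frac12,1])\le\frac12$. Abel's identity $\int_r^{r'}((r'-v)(v-r))^{-1/2}dv=\pi$, applied to the right side of (4), gives
$$Q\big((\tfrac12,1]\big)=\frac2\pi\int_{1/2}^1H(x)\;d\operatorname{arcosh}\sqrt{v_1(x)/v_1(\tfrac12)}.$$
If $\Theta$ were arcsine, then $H=2\sqrt{x(1-x)}$. After integration by parts, the right side would be
$$\frac2\pi\int_{1/2}^1|H'(x)|\operatorname{arcosh}\sqrt{\frac{2x}{1-\theta^2(2x-1)^2}}\;dx.$$
This equals $1/2$ at $\theta=0$, where $Q$ is uniform, and is strictly increasing in $\theta^2$. For $\theta\neq0$ we have a contradiction. ∎

## D Proof of Theorem 5

### D.1 Divergences

**$\epsilon$-BAI.** Fix an answer $i$, and let $d_k=(\mu_i-\mu_k+\epsilon)_+^2/2$. Then $D(w,\mu,\neg i)=\min_{k\ne i}d_k/(1/w_i+1/w_k)$. When all $d_k$ are positive,
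$$\frac1{D(\mu,\neg i)}=\min_{0<x<\min_{k\ne i} d_k}\Big[\frac1x+\sum_{k\ne i}\frac1{d_k-x}\Big].$$
The objective has positive second derivative and an interior minimiser. So the divergence is smooth, and the oracle weights are unique, positive and proportional to the $K$ terms. They satisfy $(w^i_i)^2=\sum_{k\ne i}(w^i_k)^2$.

The divergence is strictly increasing in each $d_k$, so the oracle answers are the best arms. The vector $g^i$ is positive in coordinate $i$ and negative elsewhere, so $y=e_i$ exposes answer $i$. For $K\ge3$, coordinate $i$ is the unique largest entry of $w^i$, so the weights are distinct. Theorem 3 proves part 1.

With equal means, $w^i\propto\mathbf 1+(\sqrt{K-1}-1)e_i$ and $1/D(\mu)=2(1+\sqrt{K-1})^2/\epsilon^2$. This is the largest value of $1/D$ over all models.

**Any Half-Space.** For a non-negative $u_i$ with entries summing to one, the correct answer for index $i$ has weighted divergence $(u_i\cdot\mu)^2/(2\sum_ku_{i,k}^2/w_k)$. By Cauchy–Schwarz, $w^i=u_i$, and then $g^i=(u_i\cdot\mu)u_i$. In part 3, $\mu$ is therefore a smooth tie with $D(\mu)=1/2$, $w^i\propto\mathbf 1+Ke_i$ and $G(w)\le2\max_kw_k$.

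### D.2 The Largest Count

In parts 2 and 3 we have $w^i\propto\mathbf 1+\Delta e_i$, with $\Delta=\sqrt{K-1}-1$ and $\Delta=K$ respectively. The tracked answer is that of the *leader*, the arm with the largest $Y_k$.

Speed up time by the factor $K+\Delta$. The counts become $\widetilde W_{t,k}=t+E_{t,k}$, where $\sum_kE_{t,k}=\Delta t$ and $E_k$ grows only while $k$ leads. By Knight's theorem, $Y_{t,k}=B_k(\widetilde W_{t,k})/\widetilde W_{t,k}$ for independent Brownian motions $B_k$. Let $R=\max_k\widetilde W_{1,k}$. By self-similarity, $W_1$ has the law of $\widetilde W_1/(K+\Delta)$.

**Lemma 12.** *Let $\eta\in(0,1]$, $n_1>1+\eta$, $z>0$ and $r\ge2$. Let $p=\mathbb P(B(n)\ge zn\text{ for all }n\in[1,n_1])$. If $Kp\ge2\Delta(1+\eta)/(n_1-1-\eta)$, then*
$$\mathbb P(R>r)\le C_\eta\log K\,\big(e^{-Kp/8}+Ke^{-rz^2/2}\big).$$

*Proof.* Cover $[1/K,1]$ by $C_\eta\log K$ intervals $[s,(1+\eta)s]$. By scaling, Chernoff's bound and Ville's inequality, both of the following hold for every such $s$, outside the stated probability.

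- More than $Kp/2$ arms have $B_k(n)/n\ge z/\sqrt s$ for all $n\in[s,n_1s]$.
- No arm has $B_k(n)/n\ge z/\sqrt s$ for any $n\ge rs$.

At a time $t$ in the interval, at most $\Delta(1+\eta)/(n_1-1-\eta)$ arms have a count above $n_1s$. So some arm has $Y_{t,k}\ge z/\sqrt s$, and the leader's count is at most $rs\le rt$.

An arm that last leads at time $t\in[1/K,1]$ ends with count at most $rt+1-t\le r$. An arm that does not lead during $[1/K,1]$ ends with count at most $1+\Delta/K\le2$. ∎

**Proof of part 3.** Take $\eta=1$. As $z\downarrow0$, $p$ tends to $\frac1\pi\arcsin(n_1^{-1/2})$, which exceeds $4/(n_1-2)$ for large $n_1$. Fix such an $n_1$ and a small $z$, and take $r=4\log K/z^2$. Lemma 12 gives $\mathbb P(R\le r)\to1$. Since $G(\widetilde W_1/(2K))\le R/K$, we obtain $\operatorname{price}(\mu)\ge\mathbb E[K/(2R)]\ge bK/\log K$. ∎

**Proof of part 2.** For every $i$ we have $1\le\min_{k\ne i}\widetilde W_{1,k}\le1+\Delta/(K-1)$. The formulas of D.1 then give
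$$\operatorname{price}(\mu)=1+\mathbb E[1/R]+o(1).$$
As $R\ge1$, it suffices to show that $R\to2$ in probability. For fixed $0<n_0<n_1$, the Cameron–Martin formula gives, as $z\to\infty$,
$$\mathbb P\big(B(n)\ge zn\text{ for all }n\in[n_0,n_1]\big)\ge e^{-n_1z^2/2-O(z)}.\tag{10}$$

Fix a small $\eta>0$. For the upper bound, take $n_1=1+2\eta$, $z^2=(1-2\eta)\log K$ and $r=(2+\eta)/(1-2\eta)$. By (10), $Kp\ge K^{1/2+2\eta^2-o(1)}$, which is of larger order than $\Delta$. Lemma 12 gives $\mathbb P(R>r)\to0$.

For the lower bound, take $z^2=(1+2\eta)\log K$ and $r=(2-\eta)/(1+2\eta)$. If $\max_kY_{t,k}\ge z$ throughout $[1-\eta,1]$, then all the extra sampling in that interval goes to arms with $Y_k\ge z$. In that case
$$\eta\Delta\le\sum_k\int_{1-\eta}^\infty\mathbb 1\{B_k(n)\ge zn\}\,dn.$$
The right side has mean $O(K^{1-(1-\eta)(1+2\eta)/2})=o(\Delta)$. So, with probability tending to one, there is a time $t\in[1-\eta,1]$ at which all $Y_{t,k}<z$.

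By (10) and independence, with probability tending to one, some arm has $B_k(n)\ge zn$ on all of $[1-\eta,r]$. At time $t$ its count is at least $1-\eta$ and $Y_{t,k}<z$, so its count exceeds $r$. Hence $\mathbb P(R>r)\to1$. Letting $\eta\to0$ in both bounds gives $R\to2$, and therefore $\operatorname{price}(\mu)\to3/2$. ∎
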